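\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{fullpage,amssymb,hyperref}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Inf}{\textnormal{Inf}}
\newcommand{\Var}{\textnormal{Var}}
\newcommand{\Per}{\textnormal{Per}}
\newcommand{\CD}{\textnormal{CD}}
\newcommand{\eps}{\varepsilon}

\title{On the boundary of Boolean functions with small influences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
By the Eldan--Gross inequality, the expected square root of the sensitivity of a balanced Boolean function blows up when the sum of its squared influences tends to zero. If only the largest influence tends to zero, this boundary may stay bounded. We find its least asymptotic value on the powers of any fixed finite irreducible Markov chain. For sets of measure $a$ the value is $\tau\I(a)$, where $\I$ is the Gaussian isoperimetric profile and $\tau$ is the best constant in a Poincar\'e inequality on one factor, with the gradient measured in the Lorentz space $L^{2,1}$. We also prove a rigidity theorem. On the hypercube with any fixed bias, it says that asymptotic minimizers are close to threshold functions with weights in $\{0,\pm1\}$. For positively curved weighted manifolds the role of $\tau$ is played by the square root of the spectral gap, whereas for reversible finite chains $\tau$ can exceed this by an arbitrarily large factor.
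\end{abstract}

\maketitle

{\footnotesize
\noindent {\em 2020 Mathematics Subject Classification.} 60E15; 68R05; 47D07.

\noindent {\em Key words.} Boolean functions. Influences. Isoperimetric inequality. Lorentz space. Rigidity.}

\section{Introduction}

For $A\subset\{-1,1\}^n$ and $x\in A$, let $h_A(x)$ be the number of neighbors of $x$ outside $A$, and set $h_A=0$ on $A^c$. The Boolean function $f=2\one_A-1$ has sensitivity $s_f=|\nabla f|^2=h_A+h_{A^c}$, so that
\[
\E|\nabla f|=\E\sqrt{h_A}+\E\sqrt{h_{A^c}}.
\]
On this and any other product probability space, the \emph{influence} of the $j$-th variable is
\[
\Inf_j(A):=\E|f-\E_{x_j}f|=4\,\E\Var_{x_j}(\one_A).
\]
We write $\Phi$ for the standard normal distribution function and $\I=\Phi'\circ\Phi^{-1}$ for the Gaussian isoperimetric profile. It satisfies $\I''=-1/\I$ and $\I(a)\le\sqrt{a(1-a)}$.

Our starting point is the following theorem, which grew out of a conjecture of Talagrand \cite{tal97}.

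\begin{theorem}[\cite{eg}]\label{thm:eg}
There is a universal $c>0$ such that, under the uniform measure, every nonconstant Boolean function $f=2\one_A-1$ satisfies
\[
\E|\nabla f|\ge c\,\Var(f)\sqrt{\log\Big(1+\frac{e}{\sum_j\Inf_j(A)^2}\Big)}.
\]
\end{theorem}

Ivanisvili and Zhang \cite{iz} showed that the same inequality holds on biased cubes and on powers of diffusion spaces with positive curvature, the factor entering only through the constant. See \cite{ccz} for hypergrids and weakly dependent measures. The exponent $2$ cannot be raised, since majority has bounded boundary and influences of order $n^{-1/2}$. In this note we ask what remains beyond that exponent. \emph{How small can the boundary be if we only know that $\max_j\Inf_j(A)\to0$, and what does the answer remember about the factor?} It remembers a single number. For the diffusions considered below this number comes from the spectral gap, but for finite chains in general it does not.

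Let $E$ be a finite set with at least two points, $\mu$ a fully supported probability measure on $E$, and $q:E\times E\to[0,\infty)$ irreducible jump rates with $q(x,x)=0$. We call $(E,\mu,q)$ a \emph{finite chain}; $\mu$ need not be reversible or even stationary. Put $Q(x,y):=\mu(x)q(x,y)$, and call $(x,y)$ an \emph{edge} if $Q(x,y)>0$. We equip $E^n$ with $\mu_n=\mu^{\otimes n}$, and $x^{j\to y}$ denotes $x$ with $x_j$ replaced by $y$. Fix $\theta\in\{0,1\}$ and define, for $A\subset E^n$,
\[
h_A(x):=\one_A(x)\sum_{j=1}^n\sum_{y\in E}q(x_j,y)\one_{A^c}(x^{j\to y}),\qquad
\PP(A):=\E\sqrt{h_A}+\theta\,\E\sqrt{h_{A^c}}.
\]
For $\theta=0$ this is Talagrand's one-sided boundary \cite{tal93}. For $\theta=1$ it is $\E\sqrt{\Gamma(f)/2}$, with $\Gamma$ the carr\'e du champ of the product chain.

For $g:E\to\real$ and $\phi:E\times E\to\real$ put
\[
\partial g(x,y):=g(x)-g(y),\qquad \Lambda(\phi):=\int_0^\infty\sqrt{Q(\phi>u)}\,du,\qquad N(g):=\Lambda(\partial g)+\theta\Lambda(-\partial g).
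\]
Thus $\Lambda(\phi)$ is the norm of $\phi_+$ in the Lorentz space $L^{2,1}(Q)$. Our constant is
\begin{equation}\label{eq:tau}
\tau:=\min_{g\ \textnormal{nonconstant}}\frac{N(g)}{\sqrt{\Var_\mu(g)}}.
\end{equation}
The minimum is attained by compactness and is positive by irreducibility. We call the minimizers \emph{optimal}.

\begin{theorem}\label{thm:main}
Fix a finite chain and $\theta\in\{0,1\}$. For every $\eps>0$ there exists $\delta>0$ such that for all $n\ge1$ and all $A\subset E^n$ with $\max_j\Inf_j(A)\le\delta$ we have
\begin{equation}\label{eq:main}
\PP(A)\ge\tau\,\I(\mu_n(A))-\eps.
\end{equation}
Conversely, for every $a\in(0,1)$ and every optimal $g$ there are $t_n\in\real$ such that the sets $A_n=\{\sum_{j\le n} g(x_j)>t_n\}$ satisfy $\mu_n(A_n)\to a$, $\max_j\Inf_j(A_n)=O(n^{-1/2})$ and $\PP(A_n)\to\tau\I(a)$.
\end{theorem}

In particular, the answer is the same under the hypothesis $\sum_j\Inf_j(A)^r\to0$ for any fixed $r>2$. We can also describe the near-minimizers. Say that $g$ has a \emph{single step} $d>0$ if $\partial g\in\{0,\pm d\}$ on all edges.

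\begin{theorem}\label{thm:rigid}
Fix a finite chain, $\theta\in\{0,1\}$ and $a\in(0,1)$. Suppose that $A_k\subset E^{n_k}$ satisfy $\mu_{n_k}(A_k)\to a$, $\max_j\Inf_j(A_k)\to0$ and $\PP(A_k)\to\tau\I(a)$. Then there are $J_k\subset\{1,\dots,n_k\}$, $t_k\in\real$ and optimal functions $g_{k,j}$ such that
\[
\mu_{n_k}\Big(A_k\,\triangle\,\Big\{\sum_{j\in J_k}g_{k,j}(x_j)>t_k\Big\}\Big)\to0.
\]
If every optimal function has a single step, then all $g_{k,j}$ can be chosen with step $1$.
\end{theorem}

Consider first the $p$-biased cube, with $q(1,-1)=q(-1,1)=1$. Up to positive affine maps there are only two functions to test in \eqref{eq:tau}. For fixed $p$ and sets of measure $a$ with $\max_j\Inf_j(A)\to0$, we obtain the sharp bounds
\[
\E|\nabla f|\ge\Big(\frac1{\sqrt p}+\frac1{\sqrt{1-p}}\Big)\I(a)-o(1),\qquad
\E\sqrt{h_A}\ge\frac{\I(a)}{\sqrt{\max\{p,1-p\}}}-o(1).
\]
Near equality forces $A$ to be close to a set $\{\sum_{j\in J}\pm x_j>t\}$. For comparison, the inequality of Bobkov and G\"otze \cite{bg} used in \cite{iz} gives $\E|\nabla f|\ge\I(a)/\sqrt{2p(1-p)}$ for all sets. At $p=1/2$, Bobkov's inequality \cite{bobkov} gives $2\I(a)$, against $2\sqrt2\,\I(a)$ here. For balanced functions on the uniform cube, Durcik, Ivanisvili, Roos and Xie \cite{dirx} proved $\E|\nabla f|\ge1$, with equality for dictators. Small influences raise this minimum to $2/\sqrt\pi$, the value for majority.

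This resembles the Majority is Stablest theorem \cite{moo} and its robust version \cite{mn}. The difference is that all weighted majorities with small weights have asymptotically the same noise stability, while the boundary singles out equal weights. The invariance principle cannot see this distinction, and we do not use it.

Next let $E=\{1,\dots,m\}$ with the uniform measure, $q(x,x\pm1)=m^2$ and $\theta=0$. As $m\to\infty$, the square root of the spectral gap $\lambda_1$ tends to $\pi$ and the eigenfunction tends to a cosine. However, we show in Appendix \ref{app:tau} that
\[
\tau\to\sqrt{32/3}=3.26\ldots>\pi.
\]
Up to affine maps, the optimal functions are the coordinate $x$ clipped to a central interval of length $3m/4+O(1)$. So the near-minimizers on the grid are thresholds of signed sums of such clipped coordinates. The same appendix shows that $\tau/\sqrt{\lambda_1}$ is unbounded over reversible chains.

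The quantity $\E\sqrt{h_A}$ was studied for general chains and their products by Houdr\'e and Tetali \cite{ht}. Lau and Tjowasi \cite{lt} showed that, already for $n=1$, the associated Cheeger constant is not $O(\sqrt{\lambda_1})$. A different one-factor constant, governing the growth of neighborhoods in graph powers, was found by Alon, Boppana and Spencer \cite{abs}.

In the continuous setting the Lorentz norm disappears. There we let $\Per(A)$ be the infimum of $\liminf_k\E|\nabla F_k|$ over Lipschitz functions $F_k:E^n\to[0,1]$ tending to $\one_A$ in $L^1$.

\begin{theorem}\label{thm:cont}
Let $(E,\mu)$ be either a complete connected weighted Riemannian manifold of mass one satisfying $\CD(K,\infty)$ with $K>0$, or $[0,1]$ with Lebesgue measure. Let $\lambda_1$ be its spectral gap. For every $\eps>0$ there exists $\delta>0$ such that for all $n\ge1$ and all Borel $A\subset E^n$ with $\max_j\Inf_j(A)\le\delta$ we have
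\[
\Per(A)\ge\sqrt{\lambda_1}\,\I(\mu_n(A))-\eps.
\]
The constant $\sqrt{\lambda_1}$ cannot be increased.
\end{theorem}

The last assertion is known. See \cite[Theorem 1.8]{yu}, which also identifies the log-Sobolev constant as the relevant one for sets of small volume. All our results are qualitative: we do not estimate $\delta$ in terms of $\eps$.

\section{Finite chain case}\label{sect:finite}

In this section we prove Theorem \ref{thm:main}. The constants $C,c>0$ depend only on the chain, and $\bar q:=\max_x\sum_yq(x,y)$. An object indexed by $j$ is \emph{predictable} if it depends on $x\in E^n$ only through $x_1,\dots,x_{j-1}$. For $A\subset E^n$ put
\[
M_j:=\E[\one_A\mid x_1,\dots,x_j],\qquad G_j(y):=M_j(x_1,\dots,x_{j-1},y),\qquad \sigma_j^2:=\Var_\mu(G_j).
\]
Then $G_j$ and $\sigma_j$ are predictable and $\E\sum_j\sigma_j^2=\Var(\one_A)$. For predictable $\zeta_j:E\times E\to\real$, integrating out $x_j,\dots,x_n$ gives
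\begin{equation}\label{eq:ibp}
\E\sum_yq(x_j,y)\zeta_j(x_j,y)\big(\one_A(x)-\one_A(x^{j\to y})\big)=\E\int\zeta_j\,\partial G_j\,dQ.
\end{equation}
We shall bound $\PP(A)$ from below by choosing good test functions in \eqref{eq:ibp}. They come from the usual duality for Lorentz spaces.

\begin{lemma}\label{lem:dual}
For each $\phi:E\times E\to\real$ there is $\xi=\xi[\phi]:E\times E\to[0,C]$ such that
\[
\int\xi\phi\,dQ=\Lambda(\phi)\qquad\textnormal{and}\qquad\int(\xi-v)_+\,dQ\le\frac1{4v}\quad\textnormal{for all }v>0.
\]
\end{lemma}

\begin{proof}
List the edges with $\phi>0$ as $e_1,e_2,\dots$ in nonincreasing order of $\phi$. Let $m_0=0$ and $m_k=Q(\{e_1,\dots,e_k\})$. Put $\xi(e_k)=1/(\sqrt{m_k}+\sqrt{m_{k-1}})$, and $\xi=0$ elsewhere. Every initial segment $D$ of the list satisfies $\int_D\xi\,dQ=\sqrt{Q(D)}$. Taking $D=\{\phi>u\}$ and integrating over $u>0$ gives the identity. Taking $D=\{\xi>v\}$ gives $\int(\xi-v)_+dQ=\sqrt{Q(D)}-vQ(D)\le1/(4v)$.
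\end{proof}

Call a predictable family $\xi_j:E\times E\to[0,\infty)$, $1\le j\le n$, \emph{admissible} if everywhere on $E^n$
\[
\sum_j\int(\xi_j-v)_+\,dQ\le\frac1{4v},\qquad v>0.
\]
By scaling, $(w_j\xi[\phi_j])$ is admissible whenever $\phi_j$ and $w_j\ge0$ are predictable and $\sum_jw_j^2\le1$. Since $(z-v)_+\le z^2/(4v)$, the condition $\sum_j\int\xi_j^2\,dQ\le1$ is also sufficient.

Admissibility involves an average over each $x_j$. The main ingredient of the proof is that, for small test functions, it nearly holds without that average.

\begin{lemma}\label{lem:cal}
Let $0<\beta\le1$, and let $(\xi_j^+)$ and $(\xi_j^-)$ be admissible families bounded by $\beta^2$. Then there are predictable $\{0,1\}$-valued $\chi_1\ge\dots\ge\chi_n$ with $\mu_n(\chi_n=0)\le C\beta$ and
\[
\E\sum_j\chi_j\int(\xi_j^+-\theta\xi_j^-)\,\partial G_j\,dQ\le(1+C\beta)\PP(A).
\]
\end{lemma}

\begin{proof}
Put
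\[
z_j^\pm(v):=\sum_yq(x_j,y)\big(\xi_j^\pm(x_j,y)-v\big)_+\in\big[0,\bar q(\beta^2-v)_+\big].
\]
Admissibility means $\sum_j\E_{x_j}z_j^\pm(v)\le1/(4v)$. Hence the sum of martingale differences $\sum_j(z_j^\pm(v)-\E_{x_j}z_j^\pm(v))$ has second moment at most $\bar q\beta^2/(4v)$, and Chebyshev's inequality yields
\[
\mu_n\Big(\sum_jz_j^\pm(v)>\frac{1+\beta}{4v}\Big)\le4\bar qv.
\]
We use this for both signs and for $v_k=\beta^2(1+\beta)^{-k}$, $k\ge1$, noting that $\sum_kv_k=\beta$. Each $z_j^\pm$ is nonincreasing and vanishes for $v\ge\beta^2$. So, outside a set of measure $8\bar q\beta$, we have $\sum_jz_j^\pm(v)\le(1+\beta)^2/(4v)$ for all $v>0$.

Let $\chi_j=1$ if $\sum_{i<j}z_i^\pm(v)\le(1+\beta)^2/(4v)$ for both signs and all $v>0$, and $\chi_j=0$ otherwise. Then $\mu_n(\chi_n=0)\le8\bar q\beta$. Bounding the last retained term by $\bar q\beta^4/(4v)$, we get everywhere
\[
\sum_j\chi_jz_j^\pm(v)\le\frac{L^2}{4v},\qquad L^2:=(1+\beta)^2+\bar q\beta^4.
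\]
For $x\in A$, the bound $\xi\le v+(\xi-v)_+$ now gives
\[
\sum_{j,y}\chi_jq(x_j,y)\xi_j^+(x_j,y)\big(\one_A(x)-\one_A(x^{j\to y})\big)\le\inf_{v>0}\Big(vh_A(x)+\frac{L^2}{4v}\Big)=L\sqrt{h_A(x)}.
\]
For $x\notin A$ the left-hand side is nonpositive. Take expectations and use \eqref{eq:ibp}. The same argument applies to $A^c$ and $\xi^-$, with $-\partial G_j$ in place of $\partial G_j$. Adding $\theta$ times the second estimate to the first finishes the proof.
\end{proof}

We feed into this lemma a martingale form of Bobkov's induction, in the spirit of \cite{bobkov,bm}. The quantity $B_j$ below is the unspent part of the budget $\sum_jw_j^2\le1$.

\begin{lemma}\label{lem:jumps}
For every $\eps\in(0,1)$ there exists $b>0$ such that for all $0\le m\le n$ and $A\subset E^n$,
\[
\frac{1+\eps}{\tau}\PP(A)\ge\I(M_0)-\E\I(M_m)-\mu_n\Big(\max_{j\le m}\sigma_j>b\Big)-\eps.
\]
\end{lemma}

\begin{proof}
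Fix $\eta\in(0,1/2)$ with $\I(\eta)\le\eps/2$. In this proof $o(1)$ refers to $b\to0$ and is uniform in $m,n,A$. Let $T$ be the largest $j\in\{0,\dots,m\}$ such that $M_{i-1}\in[\eta,1-\eta]$ and $\sigma_i\le b$ for all $1\le i\le j$. The event $\{j\le T\}$ is predictable. Put $\rho_j=\sigma_j/\I(M_{j-1})$ on this event and $\rho_j=0$ otherwise, and set
\[
B_j:=\prod_{i\le j}(1-\rho_i^2),\qquad w_j:=\rho_j\sqrt{B_{j-1}}.
\]
Then $w_j\le\rho_j\le b/\I(\eta)$ and $\sum_jw_j^2=1-B_n\le1$. Apply Lemma \ref{lem:cal} to $\xi_j^\pm=w_j\xi[\pm\partial G_j]$, for which
\[
\int(\xi_j^+-\theta\xi_j^-)\,\partial G_j\,dQ=w_jN(G_j)\ge\tau w_j\sigma_j.
\]
With $T':=\min\{T,\sum_j\chi_j\}$ we obtain $\mu_n(T'\ne T)=o(1)$ and
\begin{equation}\label{eq:gain}
\tau\,\E\sum_{j\le T'}w_j\sigma_j\le(1+o(1))\PP(A).
\end{equation}

On $\{j\le T\}$ we have $|M_j-M_{j-1}|\le Cb$. Taylor's formula and $\I''=-1/\I$ therefore give $\E_{x_j}\I(M_j)\ge\I(M_{j-1})(1-(1+o(1))\rho_j^2/2)$. Since $\sqrt{B_{j-1}}\,\I(M_{j-1})\rho_j^2=w_j\sigma_j$, it follows that
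\[
\E_{x_j}\big[\sqrt{B_j}\,\I(M_j)\big]\ge\sqrt{B_{j-1}}\,\I(M_{j-1})-(1+o(1))w_j\sigma_j.
\]
Integrate over the predictable event $\{j\le T'\}$ and sum over $j$:
\[
(1+o(1))\,\E\sum_{j\le T'}w_j\sigma_j\ge\I(M_0)-\E\I(M_{T'})\ge\I(M_0)-\E\I(M_T)-o(1).
\]
If $T<m$, then $M_T\notin[\eta,1-\eta]$ or $\sigma_{T+1}>b$. Thus $\I(M_T)\le\I(M_m)+\I(\eta)+\one_{\{\max_{j\le m}\sigma_j>b\}}$, and the lemma follows from \eqref{eq:gain}.
\end{proof}

A cruder form of the same argument gives a Talagrand-type Poincar\'e inequality for all sets.

\begin{lemma}\label{lem:poincare}
For all $n$ and $A\subset E^n$ we have $\Var(\one_A)\le C\PP(A)$.
\end{lemma}

\begin{proof}
This time take $B_j=\prod_{i\le j}(1-\sigma_i^2)$, $w_j=\sigma_j\sqrt{B_{j-1}}$ and $\zeta_j=w_j\one_{\{\partial G_j>0\}}$. As $\sum_jw_j^2\le1$, Cauchy--Schwarz bounds the sum over $j$ of the left-hand sides of \eqref{eq:ibp} by $\E\sqrt{\bar qh_A}$. Irreducibility and compactness give $\int(\partial G_j)_+dQ\ge c\sigma_j$. Hence $\E\sum_jw_j\sigma_j\le C\PP(A)$. For $V_j=M_j(1-M_j)$ we have $\E_{x_j}V_j=V_{j-1}-\sigma_j^2\in[0,1]$, and so
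\[
\E_{x_j}\big[\sqrt{B_j}\,V_j\big]\ge\sqrt{B_{j-1}}\,V_{j-1}-2w_j\sigma_j.
\]
Summing, and using $V_n=0$, we get $\Var(\one_A)=V_0\le2\E\sum_jw_j\sigma_j$.
\end{proof}

It remains to make the $\sigma_j$ small. Following Eldan, Wigderson and Wu \cite{eww}, we reveal the variables in a random order. Let $U_1,\dots,U_n$ be independent uniform variables on $[0,1]$, independent of $x$. From now on $\E$ includes the average over them. Put
\[
S_t:=\{i:U_i\le t\},\qquad X_t:=\E[\one_A\mid x_{S_t}],
\]
where $\E[\,\cdot\mid x_S]$ integrates out the variables outside $S$. The second ingredient is the hypercontractivity of this operation. It is known in essence \cite{ag,eww}, and a proof is included in Appendix \ref{app:hyper}.

\begin{proposition}\label{prop:hyper}
For every $t<1$ there is $r\in(2,3]$ such that for all $u\in[0,t]$, all $n$ and all $F:E^n\to\real$ we have $\E\big|\E[F\mid x_{S_u}]\big|^r\le\|F\|_2^r$.
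\end{proposition}

Order the variables by increasing $U_i$, and let $\sigma_{(i)}$ be the value of $\sigma_j$ at the step that reveals $x_i$.

\begin{lemma}\label{lem:order}
For every $t\in(0,1)$ there are $r>2$ and $C_t<\infty$ such that for all $n$ and $A\subset E^n$,
\[
\E\sum_{i\in S_t}\sigma_{(i)}^r\le C_t\max_i\Inf_i(A)^{r/2-1}.
\]
\end{lemma}

\begin{proof}
Let $t'=(1+t)/2$, and take $r$ from Proposition \ref{prop:hyper} for $t/t'$. The function $F_{i,y}(x)=\one_A(x^{i\to y})-\E_{x_i}\one_A$ does not depend on $x_i$, and $\|F_{i,y}\|_2^2\le C\,\Inf_i(A)$. Condition on $U_i=u\le t$. By Jensen's inequality,
\[
\sigma_{(i)}^r=\Big(\sum_y\mu(y)\E[F_{i,y}\mid x_{S_u}]^2\Big)^{r/2}\le\sum_y\mu(y)\big|\E[F_{i,y}\mid x_{S_u}]\big|^r.
\]
Given $S_{t'}$, the set $S_u\setminus\{i\}$ contains each element of $S_{t'}\setminus\{i\}$ independently with probability $u/t'$. Apply Proposition \ref{prop:hyper} to $\E[F_{i,y}\mid x_{S_{t'}}]$, whose $L^2$ norm is at most $\|F_{i,y}\|_2$, and average over $S_{t'}$. This gives
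\begin{align*}
\E[\sigma_{(i)}^r\mid U_i=u]&\le C\,\Inf_i(A)^{r/2-1}\sum_y\mu(y)\,\E\big(\E[F_{i,y}\mid x_{S_{t'}}]^2\big)\\
&=C\,\Inf_i(A)^{r/2-1}\sum_{J\ni i}(t')^{|J|-1}\|H_J\|_2^2,
\end{align*}
where $\one_A=\sum_JH_J$ is the Hoeffding decomposition. Integrate over $u\le t$, sum over $i$, and use $k(t')^{k-1}\le1/(1-t')$.
\end{proof}

We arrive at an integrated local Bobkov inequality. It plays the role of the one in \cite{iz}, with erasures in place of the semigroup.

\begin{proposition}\label{prop:local}
For every $s\in[0,1)$ and $\eps>0$ there exists $\delta>0$ such that for all $n$ and all $A\subset E^n$ with $\max_j\Inf_j(A)\le\delta$,
\[
\tau\,\E\I(X_s)\le\sqrt{1-s}\,\PP(A)+\eps.
\]
\end{proposition}

\begin{proof}
We may assume $\PP(A)\le\tau/\sqrt{1-s}$. Let $A^{(s)}$ be the section of $A$ obtained by freezing $x_{S_s}$; its measure is $X_s$. For fixed $x$, the average of $h_{A^{(s)}}$ over $S_s$ is $(1-s)h_A(x)$, and likewise for $A^c$. As in \cite{eklm}, Jensen's inequality gives
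\begin{equation}\label{eq:restrict}
\E\PP(A^{(s)})\le\sqrt{1-s}\,\PP(A).
\end{equation}
Fix $\eps'\in(0,1)$ and $t\in(s,1)$. Given $U$ and $x_{S_s}$, apply Lemma \ref{lem:jumps} with $\eps'$ to $A^{(s)}$, with the free variables ordered by $U$ and $m=|S_t\setminus S_s|$. After averaging, \eqref{eq:restrict}, Lemma \ref{lem:order} and Markov's inequality yield
\[
\frac{1+\eps'}{\tau}\sqrt{1-s}\,\PP(A)\ge\E\I(X_s)-\E\I(X_t)-C_tb^{-r}\delta^{r/2-1}-\eps'.
\]
By Lemma \ref{lem:poincare} for $A^{(t)}$ and \eqref{eq:restrict},
\[
(\E\I(X_t))^2\le\E X_t(1-X_t)\le C\sqrt{1-t}\,\PP(A).
\]
Now choose $\eps'$ small, then $t$ close to $1$, and finally $\delta$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Inequality \eqref{eq:main} is Proposition \ref{prop:local} with $s=0$.

For the converse, normalize $g$ to have mean $0$ and variance $1$, and put $Y=\sum_jg(x_j)$. Let $L_n$ be the empirical measure of $x_1,\dots,x_n$, let $Q_n(y,z)=L_n(y)q(y,z)$, and let $N_n$ be $N(g)$ computed with $Q_n$ in place of $Q$. The variables $N_n$ are uniformly bounded and tend to $\tau$ in probability. We have
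\[
h_{\{Y>t\}}=nQ_n(\partial g\ge Y-t)\quad\textnormal{if }t<Y,\qquad h_{\{Y\le t\}}=nQ_n(-\partial g>t-Y)\quad\textnormal{if }t\ge Y.
\]
So $\sqrt{h_{\{Y>t\}}}+\theta\sqrt{h_{\{Y\le t\}}}$ vanishes for $|t-Y|>C$, and its integral over $t\in\real$ is $\sqrt nN_n$. Let $u=\Phi^{-1}(1-a)$. The average of $\PP(\{Y>t\})$ over $t\in[u\sqrt n,(u+\eps)\sqrt n]$ is then at most
\[
\frac1\eps\,\E\big[N_n\one_{\{u\sqrt n-C\le Y\le(u+\eps)\sqrt n+C\}}\big]\longrightarrow\tau\,\frac{\Phi(u+\eps)-\Phi(u)}{\eps}.
\]
Letting $\eps\to0$ slowly with $n$, we find $t_n$ with $t_n/\sqrt n\to u$ and $\limsup_n\PP(A_n)\le\tau\I(a)$. The Berry--Esseen theorem gives $\mu_n(A_n)\to a$ and $\Inf_j(A_n)\le\mu_n(|Y-t_n|\le C)=O(n^{-1/2})$. Hence $\PP(A_n)\to\tau\I(a)$ by \eqref{eq:main}.
\end{proof}

\section{Near-equality case}

We now prove Theorem \ref{thm:rigid}. Proposition \ref{prop:local} for small $s$ shows that a near-minimizer has almost the largest possible weight on the first level. Such a set is close to a half-space, by a familiar argument (compare \cite{mors}). Lemma \ref{lem:cal} then identifies the half-space.

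\begin{proof}[Proof of Theorem \ref{thm:rigid}]
We drop the index $k$, and limits refer to $k\to\infty$. Write
\[
a':=\mu_n(A),\qquad \ell_j(x_j):=\E[\one_A\mid x_j]-a',\qquad \ell:=\sum_j\ell_j(x_j).
\]
Then $\|\ell\|_2\le1/2$, and $\max_j\|\ell_j\|_\infty\to0$ because the influences tend to zero.

We first show that $A$ is close to a superlevel set of $\ell$. Fix $s\in(0,1)$ and write $X_s-a'=Y_s+R_s$ with $Y_s=\sum_{j\in S_s}\ell_j(x_j)$. The two terms are orthogonal, and the Hoeffding decomposition and independence give
\[
\E Y_s^2=s\|\ell\|_2^2,\qquad\E R_s^2\le s^2,\qquad\E Y_s^4\le3s^2+o(1).
\]
Since $|X_s-a'|\le1$, we have $|X_s-a'|^3\le8|Y_s|^3+4R_s^2$. Moreover, for large $k$ and $a'+z\in[0,1]$,
\[
\I(a'+z)\ge\I(a')+\I'(a')z-\frac{z^2}{2\I(a')}-C_a|z|^3.
\]
Combining these facts with Proposition \ref{prop:local}, we get
\[
\I(a)-\frac{s\|\ell\|_2^2}{2\I(a)}-C_a's^{3/2}-o(1)\le\E\I(X_s)\le\Big(1-\frac s2\Big)\I(a)+o(1).
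\]
As $s$ is arbitrary, $\liminf\|\ell\|_2\ge\I(a)$. By Lindeberg's theorem, $Z:=\ell/\|\ell\|_2$ converges in law to a standard normal variable. Put $u=\Phi^{-1}(1-a)$ and $A^*=\{Z>u\}$. Since $\E Z\one_A=\|\ell\|_2$ and $\E(Z-u)_+\to\I(a)-ua$,
\[
0\le\E|Z-u|\one_{A\triangle A^*}=\E(Z-u)(\one_{A^*}-\one_A)=\I(a)-\|\ell\|_2+o(1).
\]
The limit law has no atom at $u$, so $\|\ell\|_2\to\I(a)$ and $\mu_n(A\triangle A^*)\to0$. For the same reason, it now suffices to approximate $Z$ in $L^2$ by a positive multiple of a sum of the required form.

Write $Z=\sum_jc_j\psi_j(x_j)$, where each $\psi_j$ has mean $0$ and variance $1$, $c_j\ge0$, $\sum_jc_j^2=1$ and $\max_jc_j\to0$. We claim that
\begin{equation}\label{eq:level1}
\sum_jc_j\int(\xi_j^+-\theta\xi_j^-)\,\partial\psi_j\,dQ\le\tau+o(1)
\end{equation}
for all nonrandom admissible families with $\max_j\|\xi_j^\pm\|_\infty\to0$ and $\sum_j\int(\xi_j^\pm)^2dQ=O(1)$. Indeed, by Cauchy--Schwarz, replacing each $\chi_j$ by $1$ in Lemma \ref{lem:cal} costs at most
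\[
O(1)\,\E\Big[\one_{\{\chi_n=0\}}\Big(\sum_j\sigma_j^2\Big)^{1/2}\Big]\le O(1)\,\mu_n(\chi_n=0)^{1/2}=o(1).
\]
Since $\E\,\partial G_j=\partial\ell_j$, division by $\|\ell\|_2$ gives \eqref{eq:level1}.

The choice $\xi_j^\pm=c_j\xi[\pm\partial\psi_j]$ yields $\sum_jc_j^2(N(\psi_j)-\tau)\to0$. Let $\mathcal M$ be the set of optimal functions with mean $0$ and variance $1$. By compactness, for each $\eps>0$ there is $C_\eps$ such that
\[
\operatorname{dist}_{L^2(\mu)}(\psi_j,\mathcal M)^2\le\eps+C_\eps(N(\psi_j)-\tau).
\]
Replacing each $\psi_j$ by a nearest element of $\mathcal M$ therefore changes $Z$ by $o(1)$ in $L^2$. This proves the first assertion. We make this replacement, which preserves \eqref{eq:level1} by Cauchy--Schwarz.

Now suppose that each $\psi_j$ has a single step $d_j$, so that $\Lambda(\pm\partial\psi_j)=\|(\partial\psi_j)_\pm\|_{L^2(Q)}$. Put
\[
W_\pm:=\Big(\sum_jc_j^2\Lambda(\pm\partial\psi_j)^2\Big)^{1/2}\in[c,C],\qquad\zeta_j^\pm:=\frac{c_j(\partial\psi_j)_\pm}{W_\pm}.
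\]
Concavity of the square root gives $W_++\theta W_-\ge\sum_jc_j^2N(\psi_j)=\tau$. Let $\bar Q$ be the measure giving mass $Q(e)$ to each pair $(j,e)$, where $e$ is an edge. The families $\zeta^\pm$ are unit vectors in $L^2(\bar Q)$, hence admissible. Let $\omega\le1$ be the maximum of $\bar Q(D)^{-1/2}\int_D\zeta^+d\bar Q$ over the nonempty sets $D=\{\zeta^+>v\}$, $v>0$, and let $\omega'=\max\{\omega,1/2\}$. As at the end of the proof of Lemma \ref{lem:dual}, the family $\zeta^+/\omega'$ is still admissible. So \eqref{eq:level1} gives
\[
W_+/\omega'+\theta W_-\le\tau+o(1),
\]
which forces $\omega\to1$. For a maximizing $D$ we thus have
\[
\big\|\zeta^+-\bar Q(D)^{-1/2}\one_D\big\|_{L^2(\bar Q)}^2=2-2\omega\to0.
\]
Each $\zeta_j^+$ takes at most one nonzero value on the edges, so $D=\{(j,e):j\in J,\ \partial\psi_j(e)>0\}$ for some $J$. With $\gamma=W_+\bar Q(D)^{-1/2}$ we obtain
\[
\sum_j\big(c_jd_j-\gamma\one_J(j)\big)^2Q(\partial\psi_j>0)\to0.
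\]
Both $d_j$ and $Q(\partial\psi_j>0)$ are at least $c$. Hence $Z-\gamma\sum_{j\in J}\psi_j(x_j)/d_j\to0$ in $L^2$, and the functions $\psi_j/d_j$ are optimal with step $1$.
\end{proof}

\section{Continuous analogues}

Let $(E,\mu)$ be as in Theorem \ref{thm:cont}, and let $P_t$ be the heat semigroup on $E^n$, with Neumann conditions in the case of the interval. We need three standard facts, which hold uniformly in $n$; see \cite[Chapters 3, 5 and 8]{bgl}. For the interval they follow from the case of the circle by reflection.
\begin{enumerate}
\item Gradient bounds: $|\nabla P_tF|\le P_t|\nabla F|$, and $|\nabla_jP_tF|\le P_t|\nabla_jF|$ for the gradient in $x_j$.
\item Hypercontractivity: for each $t>0$ there is $r\in(2,3]$ with $\|P_tF\|_r\le\|F\|_2$.
\item Local Bobkov inequality: $\I(P_tF)\le P_t\sqrt{\I(F)^2+2t|\nabla F|^2}$ for Lipschitz $F:E^n\to[0,1]$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
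We may assume $\Per(A)\le\sqrt{\lambda_1}$. Fix $t>0$ and $\eta\in(0,1/2)$, and take $r$ from (2). For $m,m+z\in[\eta,1-\eta]$ and $v\ge0$ we have
\[
\sqrt{\I(m+z)^2+v^2}\ge\I(m)+\I'(m)z+\frac{v^2-z^2}{2\I(m)}-C_\eta(|z|^r+v^r).
\]
This is Taylor's formula for $v\le1$, and for $v>1$ the right-hand side is negative if $C_\eta$ is large. By the Poincar\'e inequality, every Lipschitz $G:E\to[\eta,1-\eta]$ therefore satisfies
\[
\I(\E G)\le\E\sqrt{\I(G)^2+|\nabla G|^2/\lambda_1}+C_\eta'\,\E\big(|G-\E G|^r+|\nabla G|^r\big).
\]
We tensorize as in \cite{bobkov}. For Lipschitz $F:E^n\to[\eta,1-\eta]$ let $F_j=\E[F\mid x_1,\dots,x_j]$ and $\Psi_j=\E\sqrt{\I(F_j)^2+|\nabla F_j|^2/\lambda_1}$. The last estimate in the variable $x_j$, followed by the inequalities of Minkowski and Jensen, gives
\[
\Psi_{j-1}\le\Psi_j+C_\eta'e_j,\qquad e_j:=\|F-\E_{x_j}F\|_r^r+\|\nabla_jF\|_r^r.
\]
Consequently
\begin{equation}\label{eq:bob}
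\I(\E F)\le\E\I(F)+\lambda_1^{-1/2}\,\E|\nabla F|+C_\eta'\sum_je_j.
\end{equation}

Take $F=\eta+(1-2\eta)P_{2t}\one_A$ and put $d_j=\|\nabla_jP_t\one_A\|_2$. By (1), (2) and the Poincar\'e inequality, $e_j\le(1+\lambda_1^{-r/2})d_j^r$. The spectral theorem gives $d_j^2\le\Inf_j(A)/t$ and $\sum_jd_j^2\le1/t$. Hence $\sum_je_j\le C_t\delta^{r/2-1}$. By approximation, (1) and (3) give $\E|\nabla F|\le\Per(A)$ and $\E\I(P_{2t}\one_A)\le2\sqrt t\,\Per(A)$. Also, moving the argument of $\I$ by at most $\eta$ changes its value by at most $\I(\eta)$. So \eqref{eq:bob} becomes
\[
\I(\mu_n(A))\le\big(\lambda_1^{-1/2}+2\sqrt t\big)\Per(A)+2\I(\eta)+C_{\eta,t}\,\delta^{r/2-1}.
\]
Choosing $t$ and $\eta$ small, and then $\delta$ small, proves the inequality.

For sharpness, take a bounded Lipschitz $g$ with mean $0$, variance $1$ and $\E|\nabla g|^2$ close to $\lambda_1$. Repeat the second half of the proof of Theorem \ref{thm:main}. The coarea formula replaces $N_n$ by $n^{-1/2}|\nabla Y|$, which tends to $\|\nabla g\|_2$.
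\end{proof}

\appendix

\section{Proof of Proposition \ref{prop:hyper}}\label{app:hyper}

For $r\ge2$, tensor products of contractions from $L^2$ to $L^r$ are contractions, by Minkowski's inequality. So it is enough to treat $n=1$, that is, to show
\[
u\,\E F^r+(1-u)(\E F)^r\le1
\]
for $F\ge0$ with $\E F^2=1$. Such an $F$ takes values in $[0,C]$. For $z\in[0,C]$ and $r\in[2,3]$,
\[
z^r\le1+\frac r2(z^2-1)+C'(r-2)(z-1)^2.
\]
Indeed, there is equality at $r=2$, and the $r$-derivative of $z^r-\frac r2(z^2-1)$ is $z^r\log z-\frac12(z^2-1)$, which is bounded and vanishes to second order at $z=1$. Let $V=\Var(F)$. Then $\E(F-1)^2=2(1-\E F)\le2V$ and $(\E F)^r\le(\E F)^2=1-V$. For $u\le t$ we conclude that
\[
u\,\E F^r+(1-u)(\E F)^r\le1+\big(2C'(r-2)-(1-t)\big)V,
\]
which is at most $1$ when $r$ is close to $2$.

\section{More on the constant $\tau$}\label{app:tau}

Suppose that $Q$ is symmetric. Then $N(g)=(1+\theta)\Lambda(\partial g)$, so we may take $\theta=0$. The Dirichlet form is $\int(\partial g)_+^2\,dQ$. The triangle inequality applied to $\phi_+=\int_0^\infty\one_{\{\phi>u\}}du$ gives $\|\phi_+\|_{L^2(Q)}\le\Lambda(\phi)$, with equality exactly when $\phi_+$ takes at most one nonzero value on the edges. Therefore $\tau\ge\sqrt{\lambda_1}$, with equality if and only if some eigenfunction for $\lambda_1$ has a single step.

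Equality holds for the depolarizing chain, $q(x,y)=\mu(y)$ for $y\ne x$. Here $\tau=1$ and the optimal functions are the two-valued ones. This example also shows that $\delta$ in Theorem \ref{thm:main} must depend on the chain. If $\mu(y_0)=(\log2)/n$, the set $A=\{x:x_j=y_0\textnormal{ for some }j\}$ has influences $O(1/n)$ and measure tending to $1/2$, but $\E\sqrt{h_A}\to\frac12\log2<\I(1/2)$.

The ratio $\tau/\sqrt{\lambda_1}$ is unbounded. Take $E=\{0,\dots,m\}$ with $m\ge2$, $\mu(0)=\mu(m)=1/3$, and $Q(i-1,i)=Q(i,i-1)=i$ as the only edges. If $k$ increments of $g$ exceed $u$ in absolute value, then $Q(\partial g>u)\ge k^2/2$. Hence
\[
\Lambda(\partial g)\ge\frac1{\sqrt2}\sum_i|g(i)-g(i-1)|\ge\sqrt{2\Var(g)},
\]
and $\tau\ge\sqrt2$. On the other hand, the test function $g(i)=\sum_{1\le l\le i}1/l$ shows that $\lambda_1\le9/\log m$.

We finish with the path from the introduction.

\begin{proposition}
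Let $E=\{1,\dots,m\}$ with $m\ge2$, let $\mu$ be uniform, $q(x,x\pm1)=m^2$ and $\theta=0$. Put $\epsilon_k=1$ if $m-k$ is even and $\epsilon_k=0$ otherwise. Then
\begin{equation}\label{eq:path}
\frac1{\tau^2}=\max_{1\le k<m}\Big(\frac{3km-2k^2+2}{12m^2}-\frac{\epsilon_kk}{4m^3}\Big)=\frac3{32}+O(m^{-2}),
\end{equation}
and every maximizer satisfies $k=3m/4+O(1)$. Up to affine maps, the optimal functions are $\min\{\max\{x,b\},b+k\}$, where $k$ is a maximizer and $b$ is an integer with $|2b+k-m-1|\le1$. In particular they all have a single step.
\end{proposition}

\begin{proof}
Let $g$ have mean zero and increments $\Delta_i=g(i+1)-g(i)$. For $u>0$, let $g_u$ have mean zero and increments $\operatorname{sign}(\Delta_i)\one_{\{|\Delta_i|>u\}}$. Then $g=\int_0^\infty g_u\,du$ and $N(g)=\int_0^\infty N(g_u)\,du$, so that
\[
\tau\|g\|_2\le\tau\int_0^\infty\|g_u\|_2\,du\le N(g).
\]
If $g$ is optimal, equality forces all nonzero $g_u$ to be positively proportional, hence equal. Thus $g$ has a single step, which we normalize to $1$.

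If $g$ has $k$ nonzero increments, then $N(g)=\sqrt{km}$, and we must maximize the variance for this $k$. The functions $\one_{\{x>i\}}$ have strictly positive covariances, so all nonzero increments have the same sign. We may thus assume that $g$ is nondecreasing with range $\{0,\dots,k\}$. The variance is strictly convex in each single value of $g$. If an intermediate value were repeated, moving one copy to $0$ or to $k$ and sorting would increase the variance. So $g$ is a clipped coordinate, and
\[
\E\Big(g-\frac k2\Big)^2=\frac1m\Big(\frac{k(k+1)(k+2)}{12}+(m-k-1)\frac{k^2}4\Big)=\frac{k(3km-2k^2+2)}{12m}.
\]
To get the variance we subtract $(\E g-k/2)^2$. Its least value is $\epsilon_kk^2/(4m^2)$, attained exactly when the interval is centered as stated. This proves the first equality in \eqref{eq:path}. The remaining claims follow because the expression being maximized equals $\frac3{32}-\frac16(\frac km-\frac34)^2+O(m^{-2})$.
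\end{proof}

\end{document}
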